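# A closed form for the mutual information of common-covariance Gaussian mixture data, up to a shift in noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual information between mixture data and a class label measures how well a classification task can be performed. Existing bounds based on pair-wise divergences can misjudge, by an arbitrarily large factor, the noise level at which a given amount of information is available. For mixtures of $N$ Gaussians with a common covariance $\sigma^2\Sigma$, we give a closed-form matrix expression $U(\sigma)$ in the weights and the pair-wise KL divergences. We prove that the mutual information $I(\sigma)$ satisfies $U(\kappa\sigma)\le I(\sigma)\le U(\sigma)$, with $\kappa^2=O(\ln N/\ln\ln N)$. There is no other error term, and no condition on the dimension, centers, weights or number of classes. The order of $\kappa$ is optimal for this expression. The same formula bounds the information of Poisson mixtures up to a change in exposure, which also depends on the largest ratio of rates. The proof constructs one unbiased estimator that, at $\kappa^2$ times the signal-to-noise ratio, meets the original Barankin bounds of all components at once.

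## I. Introduction

### A. Motivation

When a measurement system is built for classification, a natural figure of merit is the mutual information $\mathrm I(\mathbf x;C)$ between the data $\mathbf x$ and the label $C$. If each class contains many possible scenes, the data follow a mixture distribution. The designer wants to know how much noise can be tolerated, or how much exposure is needed, to reach a given amount of information.

Ding and Ashok [1] bounded $\mathrm I(\mathbf x;C)$ through divergences between pairs of components, and tested the bounds by plotting them against the noise level. This raises the question of whether a pair-wise formula can be guaranteed to follow the true curve for every mixture. The difficulty is cancellation: two classes can have almost the same distribution although their components are quite different. Section III shows that three components already suffice to make the gap between the bounds of [1] and the true curve an unbounded factor in noise level.

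We give a formula that accounts for cancellation of every order, and we determine the order of its worst-case distance from the true curve.

### B. Problem Statement and Contributions

Let $p_1,\dots,p_N$ be distinct densities, with $N\ge2$. Let $w_{ic}$ be the probability that the data come from component $i$ and have label $c\in\{1,\dots,\Pi\}$. A component may be shared by several classes. Write

$$
\mathbf w_c=(w_{1c},\dots,w_{Nc})^T,\qquad \mathbf w=\sum_c\mathbf w_c,\qquad P_c=\sum_i w_{ic}.
$$

Unused components and classes are discarded, so all $P_c$ and all entries of $\mathbf w$ are positive. Information is measured in nats.

Our main setting is $p_i=\mathcal N(\mu_i,\sigma^2\Sigma)$ with $\Sigma$ positive definite. We denote $\mathrm I(\mathbf x;C)$ by $I(\sigma)$, and the dimension of the affine hull of the centers by $d$.

We give a closed form $U$ with

$$
U(\kappa\sigma)\le I(\sigma)\le U(\sigma)\qquad\text{for all }\sigma>0,
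$$

where $\kappa$ depends only on $N$ and $d$. Thus, if $U$ takes a prescribed value at $\hat\sigma$, the true information takes that value somewhere in $[\hat\sigma/\kappa,\hat\sigma]$. This holds however close the value is to $0$ or to $\mathrm H(C)$.

We show that the best worst-case $\kappa^2$ for this formula has order $\ln N/\ln\ln N$. We also obtain bounds on the error probability and a version for Poisson data with bounded rate ratios. Finally, a version with larger matrices has a constant shift.

### C. Related works

Pair-wise bounds for mixtures were developed by Hershey and Olsen [2] and by Kolchinsky and Tracey [3]. Suppose that the components are Gaussians with a common covariance and that each is a class of its own. Then the Bhattacharyya lower bound of [3] at $\sigma$ equals the KL upper bound of [3] at $2\sigma$, which is a guarantee of our type with $\kappa=2$. For classes with several components, the information is a difference of such quantities, and the guarantee does not survive the subtraction. Further bounds appear in [4] for univariate mixtures and in [5], [6] for mixture entropy.

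Several recent results address related questions. For Gaussian location mixtures, the KL, $\chi^2$ and squared Hellinger divergences are comparable up to constants that depend on the radius of the set of centers [7], [8]. The total variation distance between mixtures of discrete product distributions has a randomized approximation scheme [9]. When one hypothesis is a single Gaussian, affinity is compared with the second moment of the mixture likelihood in [10]. We treat Shannon information, allow every class to be a mixture, and place no bound on the centers.

Closest in form is the work of Bach [11], who obtains spectral lower bounds on divergences by restricting test functions to a feature space and integrating weighted $\chi^2$ divergences. We use the same integration, but relax the test function instead of restricting it. For the integral relation between KL and $\chi^2$ see also [12], and for the comparison of channels through $\chi^2$ see [13]. The matrix function that results is the relative operator entropy [14].

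Our matrices are those of the Barankin bound [15], [16]. The estimator that attains this bound depends on the true parameter, and a uniformly best estimator need not exist [17]. The series for the variance used below is classical (see [18]), and Lemma 3 is a form of the pointwise estimate in Bargmann's space [19]. To our knowledge, the use of these matrices to bound mixture information, the simultaneous estimator of Proposition 1, and the matching example are new.

## II. Main Results

Throughout, the densities $p_i$ are positive on a common space, are linearly independent, and satisfy $\int p_i^2/p_j<\infty$. These conditions hold for distinct Gaussians with a common covariance, and for distinct Poisson vectors with positive rates. We write $\mathrm E_i$ for expectation under component $i$ and $\mathbf 1$ for the all-ones vector.

### A. Matrices of pair-wise distances

For each component $j$, define the $N\times N$ matrix

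$$
G_j(i,k)=\int\frac{p_i\,p_k}{p_j}.
$$

It is a Gram matrix of linearly independent functions, so it is positive definite. For Gaussians with a common covariance,

$$
G_j(i,k)=\exp\big(\mathrm{KL}_{ij}+\mathrm{KL}_{kj}-\mathrm{KL}_{ik}\big),
\qquad
\mathrm{KL}_{ik}=\frac{(\mu_i-\mu_k)^T\Sigma^{-1}(\mu_i-\mu_k)}{2\sigma^2}.
$$

For independent Poisson counts with means $T\mu_{in}$, where $T$ is the exposure and $n$ indexes the detectors,

$$
G_j(i,k)=\exp\Big(T\sum_n\frac{(\mu_{in}-\mu_{jn})(\mu_{kn}-\mu_{jn})}{\mu_{jn}}\Big).
$$

For $\mathbf q\in\mathbb R^N$ put

$$
M(\mathbf q)=\sum_j q_jG_j^{-1},\qquad M_c=M(\mathbf w_c),\qquad M=M(\mathbf w)=\sum_cM_c.
$$

Column $j$ of $G_j$ is $\mathbf 1$, so $G_j^{-1}\mathbf 1$ is the $j$th unit vector. Hence

$$
M(\mathbf q)\mathbf 1=\mathbf q. \tag{1}
$$

### B. Bounds on the mutual information

Our expression is

$$
\boxed{\;U=\mathrm H(C)-\sum_{c=1}^{\Pi}\mathbf w_c^T\,\ln\!\big(M_c^{-1}M\big)\,\mathbf 1\;} \tag{2}
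$$

where $\ln$ is the matrix logarithm. It is well defined because $M_c^{-1}M$ is similar to a positive definite matrix. Once the $G_j$ are known, evaluating (2) takes $O(N+\Pi)$ inversions and eigendecompositions of $N\times N$ matrices. For the minimum error probability $\mathrm P_e$ we use

$$
F=1-\sum_c\mathbf w_c^TM^{-1}\mathbf w_c .
$$

**Theorem 1.** *For Gaussian components with common covariance $\sigma^2\Sigma$, let*

$$
\kappa=\min_{\lambda\ge1}\Big[\sqrt{8\lambda}+\min\big\{N^{1/(2\lambda)},\,(1-1/\lambda)^{-d/4}\big\}\Big], \tag{3}
$$

*where $0^{-d/4}=\infty$. For all centers, weights and $\sigma>0$,*

$$
U(\kappa\sigma)\le I(\sigma)\le U(\sigma),
\qquad
\tfrac12F(\sigma)\le \mathrm P_e(\sigma)\le F(\kappa\sigma).
$$

*The bounds $\mathrm I(\mathbf x;C)\le U\le\mathrm H(C)$ hold for every family that satisfies the standing assumptions.*

For planar data and any $N$, the choice $\lambda=3/2$ gives $\kappa<5.2$. For $N\le10^6$ and any dimension, $\lambda=6$ gives $\kappa<10.1$.

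In general, put $\Lambda=\min(\ln N,d/2)$. The second term in (3) is at most $e^{\Lambda/(2(\lambda-1))}$. Taking $\lambda=1+\Lambda/\ln(\Lambda/\ln^2\Lambda)$ gives

$$
\kappa^2\le(8+o(1))\frac{\Lambda}{\ln\Lambda}\qquad(\Lambda\to\infty).
$$

This order cannot be improved for (2).

**Theorem 2.** *For every integer $\ell\ge1$ there is a two-class Gaussian mixture, with a common covariance and $N=2(42\ell)^{\ell+2}$ equally weighted components, such that $U(1)>I(1/\sqrt\ell)$. Any $\kappa'$ for which $U(\kappa'\sigma)\le I(\sigma)$ holds at all $\sigma$ therefore satisfies*

$$
\kappa'^2>\ell=(1+o(1))\frac{\ln N}{\ln\ln N}.
$$

For photon counts, exposure takes the place of $\sigma^{-2}$.

**Theorem 3.** *For independent Poisson counts with positive rates, let*

$$
\rho=\max_{i,j,n}\frac{\mu_{in}}{\mu_{jn}},\qquad
\gamma=\rho\,\min_{\lambda\ge1}\big(\sqrt{8\lambda}+N^{1/(2\lambda)}\big)^2 .
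$$

*Regard $U$ and $I$ as functions of the exposure. Then $U(T/\gamma)\le I(T)\le U(T)$ for all $T>0$.*

The shift can be reduced by enlarging the matrices.

**Theorem 4.** *In the setting of Theorem 1, for every integer $m\ge1$ there is an explicit version $U_m$ of (2), with matrices of order $N\binom{d+m}{m}$, such that*

$$
U_m(\kappa_m\sigma)\le I(\sigma)\le U_m(\sigma),\qquad \kappa_m^2=4+16\max\Big(1,\frac{\log_2N}{m}\Big).
$$

With $m=\lceil\log_2N\rceil$ the shift is $\sqrt{20}$. The matrices then have order polynomial in $N$ if $d=O(\ln N)$, and quasi-polynomial in general.

Theorem 1 is proved in the rest of this section, Theorem 2 in Section III, and Theorems 3 and 4 in the appendices.

### C. Reduction to quadratic forms

Write $p_{\mathbf a}=\sum_ia_ip_i$. For $\mathbf a\in\mathbb R^N$ and $\mathbf q\in(0,\infty)^N$, completing the square gives

$$
\chi(\mathbf a,\mathbf q):=\int\frac{p_{\mathbf a}^2}{p_{\mathbf q}}
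=\max_g\Big\{2\sum_ia_i\,\mathrm E_ig-\sum_jq_j\,\mathrm E_jg^2\Big\}, \tag{4}
$$

$$
\hat\chi(\mathbf a,\mathbf q):=\mathbf a^TM(\mathbf q)^{-1}\mathbf a
=\max_{\mathbf h\in\mathbb R^N}\Big\{2\sum_ia_ih_i-\sum_jq_j\,\mathbf h^TG_j^{-1}\mathbf h\Big\}. \tag{5}
$$

In (4), $g$ ranges over statistics with finite second moment under every component. The maximizer is the bounded function $p_{\mathbf a}/p_{\mathbf q}$.

**Lemma 1.** *Let $\mathbf a_c=\mathbf w_c/P_c-\mathbf w$. Then*

$$
\mathrm I(\mathbf x;C)=\sum_cP_c\int_0^1(1-u)\,\chi(\mathbf a_c,\mathbf w+u\mathbf a_c)\,du,
$$

*and $U$ is given by the same formula with $\hat\chi$ in place of $\chi$.*

*Proof.* For $b>0$, Taylor's formula gives

$$
b\ln b-b+1=\int_0^1\frac{(1-u)(b-1)^2}{1+u(b-1)}\,du. \tag{6}
$$

Take $b=p_{\mathbf w_c}/(P_cp_{\mathbf w})$ and integrate against $p_{\mathbf w}$. The left side becomes the KL divergence between class $c$ and the marginal distribution. Averaging over $c$ proves the first claim.

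For the second, let $B=M^{-1/2}M_cM^{-1/2}/P_c$ and $\xi=M^{1/2}\mathbf 1$. By (1),

$$
\mathbf a_c=M^{1/2}(B-\mathrm{Id})\xi,\qquad
M(\mathbf w+u\mathbf a_c)=M^{1/2}\big(\mathrm{Id}+u(B-\mathrm{Id})\big)M^{1/2}.
$$

Applying (6) to the eigenvalues of $B$ yields

$$
\int_0^1(1-u)\,\hat\chi(\mathbf a_c,\mathbf w+u\mathbf a_c)\,du=\xi^T(B\ln B-B+\mathrm{Id})\,\xi .
$$

By (1) again, $\xi^T\xi=\xi^TB\xi=1$, and

$$
P_c\,\xi^TB\ln(B)\,\xi=\mathbf w_c^T\ln(M^{-1}M_c/P_c)\mathbf 1=-P_c\ln P_c-\mathbf w_c^T\ln(M_c^{-1}M)\mathbf 1 .
$$

Summing over $c$ gives (2). ∎

Call a statistic $g$ *unbiased for* $\mathbf h\in\mathbb R^N$ if $\mathrm E_ig=h_i$ for all $i$.

**Lemma 2** (Barankin [15]). *If $g$ is unbiased for $\mathbf h$, then $\mathrm E_jg^2\ge\mathbf h^TG_j^{-1}\mathbf h$. Equality holds for the unbiased statistic*

$$
g_j=\sum_k(G_j^{-1}\mathbf h)_k\,\frac{p_k}{p_j}.
$$

*Proof.* The definition of $G_j$ gives $\mathrm E_ig_j=h_i$. Every unbiased $g$, including $g_j$, satisfies $\mathrm E_j[g\,g_j]=\mathbf h^TG_j^{-1}\mathbf h$. The Cauchy–Schwarz inequality finishes the proof. ∎

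Thus (5) differs from (4) in one respect: it may use a different unbiased statistic for each component.

### D. Proof of the lower bound

We show that a reduction in noise compensates for this freedom.

**Proposition 1.** *In the setting of Theorem 1, let the $G_j$ be computed at noise level $\sigma$. For every $\mathbf h\in\mathbb R^N$ there is a statistic $g$ of an observation at noise level $\sigma/\kappa$ such that*

$$
\mathrm E_ig=h_i\quad\text{and}\quad \mathrm E_ig^2\le\mathbf h^TG_i^{-1}\mathbf h\qquad\text{for all }i.
$$

The statistic spends one part of the observation on choosing an index $j$, and applies a version of $g_j$ to the other part. A wrong choice causes no bias, but it can increase the variance. We first bound this increase.

An *exponential sum* is a function $f(\theta)=\sum_kc_ke^{b_k\cdot\theta}$ with finitely many real coefficients $c_k$ and real vectors $b_k$. For a vector $v$ with positive entries, define in multi-index notation

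$$
Q_{\theta,v}(f)=\sum_\alpha\frac{v^\alpha}{\alpha!}\big(\partial^\alpha f(\theta)\big)^2
=\sum_{k,l}c_kc_l\exp\Big((b_k+b_l)\cdot\theta+\sum_nv_nb_{kn}b_{ln}\Big). \tag{7}
$$

Let $V_{\theta,v}(f)=Q_{\theta,v}(f)-f(\theta)^2$ be the part of the series with $|\alpha|\ge1$.

**Lemma 3.** *Let $0<\tau<1$ and $D^2=\sum_n(\theta_n-\theta'_n)^2/v_n$. Then*

$$
Q_{\theta,\tau v}(f)\le e^{D^2/(1-\tau)}\,Q_{\theta',v}(f). \tag{8}
$$

*If $0<\epsilon\le1$ and $0<v'_n\le\epsilon\tau v_n$ for all $n$, then*

$$
V_{\theta,v'}(f)\le\epsilon\,e^{D^2/(1-\tau)}\,V_{\theta',v}(f). \tag{9}
$$

*Proof.* Expand $\partial^\alpha f$ about $\theta'$. By Cauchy–Schwarz,

$$
\big(\partial^\alpha f(\theta)\big)^2\le e^{D^2/(1-\tau)}\sum_\beta\frac{((1-\tau)v)^\beta}{\beta!}\big(\partial^{\alpha+\beta}f(\theta')\big)^2 .
$$

Multiply by $(\tau v)^\alpha/\alpha!$ and sum over $\alpha$. Collecting the terms with the same $\alpha+\beta$ by the binomial theorem gives (8).

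A term-by-term comparison gives $V_{\theta,v'}(f)\le\epsilon\,Q_{\theta,\tau v}(f-f(\theta'))$. Applying (8) to $f-f(\theta')$ proves (9). ∎

*Proof of Proposition 1.* After a linear change of coordinates, we may assume $\sigma^2\Sigma=\mathrm{Id}$. An observation *of precision $t$* has law $\mathcal N(\theta,\mathrm{Id}/t)$. For such an observation and an exponential sum $f$, define

$$
f^{[t]}(\mathbf x)=\sum_kc_k\exp\Big(b_k\cdot\mathbf x-\frac{|b_k|^2}{2t}\Big).
$$

By (7), this statistic has mean $f(\theta)$ and variance $V_{\theta,\mathbf 1/t}(f)$.

*Step 1: the local statistics.* Each ratio $p_k/p_j$ is the exponential of an affine function. Hence $g_j=f_j^{[1]}$ for some exponential sum $f_j$. By Lemma 2,

$$
f_j(\mu_i)=h_i\ \text{ for all } i,\qquad V_j:=V_{\mu_j,\mathbf 1}(f_j)=\mathbf h^TG_j^{-1}\mathbf h-h_j^2 .
$$

We need an unbiased $g$ with variance at most $V_i$ under each component $i$. If some $V_j$ is zero, then $g_j$ is constant and that constant serves as $g$. Assume that all $V_j$ are positive.

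*Step 2: choosing an index.* Let $\lambda$ attain the minimum in (3), and set

$$
A=\min\{N^{1/\lambda},(1-1/\lambda)^{-d/2}\},\qquad
\tau=\frac{\sqrt A}{\sqrt A+\sqrt{8\lambda}},\qquad
s=\frac{8\lambda}{1-\tau},\qquad t=\frac A\tau .
$$

Then $A\ge1$ and $s+t=\kappa^2$.

Take independent observations $\mathbf x'$ and $\mathbf x''$ of the same center, with precisions $s$ and $t$. Let $p'_j$ be the density of $\mathbf x'$ under component $j$. Define

$$
J=\arg\max_j\ p'_j(\mathbf x')\,V_j^{-2\lambda},\qquad \tilde g=f_J^{[t]}(\mathbf x''), \tag{10}
$$

with ties broken by the smallest index. The factor $V_j^{-2\lambda}$ is included because the $V_j$ may differ by many orders of magnitude.

Suppose that the true component is $i$, and put $D_j=|\mu_j-\mu_i|$. Given $\mathbf x'$, the mean of $\tilde g$ is $f_J(\mu_i)=h_i$, whatever the value of $J$. So $\tilde g$ is unbiased, and its variance is the average of its conditional variances. By (9) with $\epsilon=1/A$,

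$$
\mathrm{Var}_i\,\tilde g=\mathrm E_i\,V_{\mu_i,\mathbf 1/t}(f_J)\le\frac1A\,\mathrm E_i\big[e^{D_J^2/(1-\tau)}V_J\big]. \tag{11}
$$

*Step 3: the cost of a wrong choice.* Put

$$
R_j=\sqrt{p'_j(\mathbf x')/p'_i(\mathbf x')}\;e^{\lambda D_j^2/(1-\tau)} .
$$

Comparing $J$ with $i$ in (10) gives $V_J/V_i\le(p'_J/p'_i)^{1/(2\lambda)}$. Therefore

$$
e^{D_J^2/(1-\tau)}V_J\le V_i\,\max_jR_j^{1/\lambda}. \tag{12}
$$

Write $\mathbf x'=\mu_i+Z/\sqrt s$ with $Z$ standard normal, and let $u_j=\sqrt s\,(\mu_j-\mu_i)/2$. Our choice of $s$ gives

$$
R_j=\exp\big(u_j\cdot Z-|u_j|^2/2\big).
$$

We bound the maximum in two ways. First, $\mathrm E_iR_j=1$, so Jensen's inequality gives

$$
\mathrm E_i\max_jR_j^{1/\lambda}\le\Big(\sum_j\mathrm E_iR_j\Big)^{1/\lambda}=N^{1/\lambda}.
$$

Second, let $Z_0$ be the projection of $Z$ on the $d$-dimensional span of the $u_j$. Then $R_j\le e^{|Z_0|^2/2}$ for all $j$, and $\mathrm E\,e^{|Z_0|^2/(2\lambda)}=(1-1/\lambda)^{-d/2}$.

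Together with (12), these bounds give

$$
\mathrm E_i\big[e^{D_J^2/(1-\tau)}V_J\big]\le A\,V_i. \tag{13}
$$

By (11), $\mathrm{Var}_i\,\tilde g\le V_i$.

*Step 4: a single observation.* The average $\mathbf x=(s\mathbf x'+t\mathbf x'')/(s+t)$ has precision $\kappa^2$ and is sufficient for the center. Hence $g=\mathrm E[\tilde g\mid\mathbf x]$ does not depend on $i$. It has the same means as $\tilde g$ and no larger variances. ∎

Now insert this $g$ into (4) at noise level $\sigma/\kappa$, and maximize over $\mathbf h$. With the noise level shown as a subscript, (5) gives

$$
\chi_{\sigma/\kappa}(\mathbf a,\mathbf q)\ge\hat\chi_\sigma(\mathbf a,\mathbf q). \tag{14}
$$

By Lemma 1, $I(\sigma/\kappa)\ge U(\sigma)$. Replacing $\sigma$ by $\kappa\sigma$ proves the lower bound of Theorem 1.

*Remark.* The shift tends to one at high noise. Suppose that, in the coordinates above, all distances between centers are at most $D<1$. Omit $\mathbf x'$, let $J$ minimize $V_j$, and use (9) with $\tau=1-D$ and $\epsilon=e^{-D}$. This gives $U(\sigma)\le I(\sigma/\sqrt t)$ with $t=e^D/(1-D)$.

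### E. Proof of the upper bound and of the bounds on $\mathrm P_e$

Let $g$ be the maximizer in (4), and set $h_i=\mathrm E_ig$. By Lemma 2, the objective of (5) at $\mathbf h$ is at least the objective of (4) at $g$. Thus, for any family of components,

$$
\chi(\mathbf a,\mathbf q)\le\hat\chi(\mathbf a,\mathbf q). \tag{15}
$$

Lemma 1 gives $\mathrm I(\mathbf x;C)\le U$. Moreover $M\succeq M_c$, so

$$
\mathbf w_c^T\ln(M_c^{-1}M)\mathbf 1=\mathbf 1^TM_c^{1/2}\ln\big(M_c^{-1/2}MM_c^{-1/2}\big)M_c^{1/2}\mathbf 1\ge0 .
$$

Hence $U\le\mathrm H(C)$.

Finally, let $\pi_c=\Pr(C=c\mid\mathbf x)$. Then

$$
1-\max_c\pi_c\le1-\sum_c\pi_c^2\le2\big(1-\max_c\pi_c\big).
$$

Taking expectations gives $\mathrm P_e\le1-\sum_c\chi(\mathbf w_c,\mathbf w)\le2\mathrm P_e$. By (14) and (15), the middle term lies between $F(\sigma)$ and $F(\kappa\sigma)$. This completes the proof of Theorem 1. ∎

## III. Examples

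### A. Cancellation between three components

Take two equally likely classes on the line. The first is $\mathcal N(0,\sigma^2)$, and the second is the equal mixture of $\mathcal N(-1,\sigma^2)$ and $\mathcal N(1,\sigma^2)$. Using the first class as a reference distribution and bounding KL by $\chi^2$ gives

$$
0<I(\sigma)\le\tfrac12\big(\cosh\sigma^{-2}-1\big)=O(\sigma^{-4}).
$$

Every pair of components from different classes has KL divergence $\delta=1/(2\sigma^2)$. By Jensen's inequality, the variational upper bound of [1] is therefore at least

$$
\ln2-\ln(1+e^{-\delta})\sim\frac1{4\sigma^2}\qquad(\sigma\to\infty)
$$

for every choice of its parameters.

In the Chernoff lower bound of [1], the quantities $Q_{11}$ and $Q_{22}$ are at least one. For a Chernoff parameter $\alpha$, the other two are

$$
Q_{12}=2^{\alpha}e^{-\alpha(1-\alpha)\delta},\qquad Q_{21}=2^{1-\alpha}e^{-\alpha(1-\alpha)\delta}.
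$$

These are also at least one when $\delta\le\ln2$, and the bound is then zero.

So neither bound stays within a fixed factor, in noise level, of the true curve. For the same mixture, Theorem 1 holds with $\kappa\le\sqrt8+\sqrt3$.

### B. A mixture that requires the full shift

We now prove Theorem 2. The label is encoded in one of many coordinates, and a nuisance variable determines which one. A statistic tailored to the true component can exploit that coordinate, but an observer cannot find it.

Let $K=42\ell$, $n=K^{\ell+2}$, $b=\sqrt{\ln K}$ and $\varepsilon=1/\sqrt\ell$. Divide $\{1,\dots,n\}$ into $K$ groups of size $K^{\ell+1}$, and let $r(j)$ be the group of $j$. The data are $\mathbf x=(\mathbf z,\mathbf y)\in\mathbb R^n\times\mathbb R^K$, with $\Sigma=\mathrm{Id}$. The $N=2n$ equally weighted centers are

$$
\mu_{j,\pm}=\big(b\,e_j,\ \pm\varepsilon\,e_{r(j)}\big),
$$

where $e_j$ denotes a unit coordinate vector. The class is the sign.

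*The closed form at $\sigma=1$.* Let $h_{j,\pm}=\pm\varepsilon$, and define

$$
\zeta(z)=\frac{e^{b^2/2-bz}-1}{K-1}.
$$

Under $\mathcal N(0,1)$, $\zeta$ has mean $1$. Under $\mathcal N(b,1)$, it has mean $0$ and variance $1/(K-1)$. For each $j$, the statistic

$$
y_{r(j)}+\zeta(z_j)\sum_{r\ne r(j)}y_r
$$

is therefore unbiased for $\mathbf h$. Its second moment under either component $(j,\pm)$ is $2+\varepsilon^2\le3$. By Lemma 2, $\mathbf h^TM\mathbf h\le3$.

Since $\mathbf a_+^T\mathbf h=\varepsilon$, Cauchy–Schwarz gives $\hat\chi(\mathbf a_+,\mathbf w)\ge\varepsilon^2/3$. Also $\mathbf a_-=-\mathbf a_+$, and $\mathbf w+u\mathbf a_\pm\le2\mathbf w$ entrywise for $0\le u\le1$. Lemma 1 now gives

$$
U(1)\ge\tfrac14\hat\chi(\mathbf a_+,\mathbf w)\ge\frac1{12\ell}.
$$

*The true information at $\sigma^2=1/\ell$.* Let $\pi_r(\mathbf z)$ be the posterior probability of group $r$. As $\mathbf z$ is independent of $C$, we have $\mathrm I(\mathbf x;C)=\mathrm I(\mathbf y;C\mid\mathbf z)$.

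Given $\mathbf z$ and $C$, the law of $\mathbf y$ is $\sum_r\pi_r\,\mathcal N(\pm\varepsilon e_r,\mathrm{Id}/\ell)$. Its $\chi^2$ divergence from $\mathcal N(0,\mathrm{Id}/\ell)$ is $(e-1)\sum_r\pi_r^2$. Taking this Gaussian as the reference and bounding KL by $\chi^2$,

$$
I(1/\sqrt\ell)\le(e-1)\,\mathrm E\max_r\pi_r .
$$

Let $\mathrm E_0$ denote expectation under $\mathbf z\sim\mathcal N(0,\mathrm{Id}/\ell)$. Relative to this law, the likelihood ratios of the $n$ distributions $\mathcal N(be_j,\mathrm{Id}/\ell)$ are independent, with mean $1$ and variance $K^\ell-1$. Their average $L_r$ over group $r$ thus has variance less than $1/K$. By Bayes' rule,

$$
\mathrm E\max_r\pi_r=\frac1K\,\mathrm E_0\max_rL_r
\le\frac1K\Big[1+\Big(\sum_r\mathrm E_0(L_r-1)^2\Big)^{1/2}\Big]\le\frac2K .
$$

Hence

$$
I(1/\sqrt\ell)\le\frac{2(e-1)}{42\ell}<\frac1{12\ell}\le U(1).
$$

Since $I$ is nonincreasing, every $\kappa'\le\sqrt\ell$ violates $U(\kappa'\sigma)\le I(\sigma)$ at $\sigma=1/\kappa'$. Finally, $\ln N\sim\ell\ln\ell$, so $\ell\sim\ln N/\ln\ln N$. ∎

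## IV. Conclusion

For Gaussian mixtures with a common covariance, one closed form in the pair-wise KL divergences determines the whole curve of class information against noise level, up to a factor $O(\ln N/\ln\ln N)$ in signal-to-noise ratio. This order is exact for the formula. The formula is an upper bound for any family satisfying the standing assumptions, and it has a similar two-sided guarantee for Poisson data with bounded rate ratios.

The results concern exact values. The matrices $G_j$ can be badly conditioned, so evaluating (2) may require extended precision. We have not determined whether some other closed form of polynomial size achieves a constant shift in every dimension, or whether the dependence on $\rho$ in Theorem 3 is necessary.

## Appendix A: Poisson mixtures

We prove Theorem 3. The upper bound is contained in Theorem 1. For the lower bound, absorb $T$ into the rates, so that $T=1$.

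For counts with mean vector $t\theta$ and an exponential sum $f$, define

$$
f^{[t]}(\mathbf x)=\sum_kc_k\prod_n\big(1+b_{kn}/t\big)^{x_n}.
$$

By the Poisson generating function and (7), this statistic has mean $f(\theta)$ and variance $V_{\theta,\theta/t}(f)$.

Each ratio $p_k/p_j$ is a constant times $\prod_n(\mu_{kn}/\mu_{jn})^{x_n}$. So again $g_j=f_j^{[1]}$ for an exponential sum $f_j$, with

$$
f_j(\mu_i)=h_i,\qquad V_j:=V_{\mu_j,\mu_j}(f_j)=\mathbf h^TG_j^{-1}\mathbf h-h_j^2 .
$$

As before, we may assume that all $V_j$ are positive.

Let $\lambda$ attain the minimum in the definition of $\gamma$. Put $A=N^{1/\lambda}$ and define $\tau$ as in Step 2. Take independent observations $\mathbf x'$ and $\mathbf x''$ with exposures

$$
s=\frac{8\lambda\rho}{1-\tau},\qquad t=\frac{\rho A}{\tau},
$$

so that $s+t=\gamma$. Define $J$ and $\tilde g$ by (10).

Under component $i$, put $D_j^2=\sum_n(\mu_{in}-\mu_{jn})^2/\mu_{jn}$. Since $\mu_{in}/t\le\tau\mu_{jn}/A$, inequality (9) with $v=\mu_j$ gives (11). Define $R_j$ as in Step 3, so that (12) holds. The Bhattacharyya coefficient satisfies

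$$
\mathrm E_i\sqrt{p'_j/p'_i}=\exp\Big(-\frac s2\sum_n\big(\sqrt{\mu_{in}}-\sqrt{\mu_{jn}}\big)^2\Big)\le\exp\Big(-\frac{sD_j^2}{8\rho}\Big),
$$

because $(\sqrt{\mu_{in}}+\sqrt{\mu_{jn}})^2\le4\rho\mu_{jn}$. Thus $\mathrm E_iR_j\le1$. Jensen's inequality gives (13), and so $\mathrm{Var}_i\,\tilde g\le V_i$.

The sum $\mathbf x'+\mathbf x''$ is sufficient and has exposure $\gamma$. Conditioning on it gives the analogue of Proposition 1. Equations (4) and (5) and Lemma 1 then yield $I(\gamma T)\ge U(T)$. ∎

## Appendix B: Larger matrices

We prove Theorem 4. After whitening, the part of the data orthogonal to the affine hull of the centers is independent noise. We may therefore work in $\mathbb R^d$ with identity covariance.

For $|\alpha|\le m$, let $p_{i,\alpha}$ be the derivative $\partial^\alpha$ of the Gaussian density with respect to its mean, evaluated at $\mu_i$. These $N\binom{d+m}{m}$ functions are linearly independent. Define

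$$
G_j\big((i,\alpha),(k,\beta)\big)=\int\frac{p_{i,\alpha}\,p_{k,\beta}}{p_j}
=\partial_\theta^\alpha\partial_{\theta'}^\beta\,e^{(\theta-\mu_j)\cdot(\theta'-\mu_j)}\Big|_{\theta=\mu_i,\ \theta'=\mu_k}.
$$

Form $M(\mathbf q)$ from these $N$ matrices as before. Extend $\mathbf 1$ and all weight vectors by zeros at the indices with $\alpha\ne0$, and let $U_m$ be (2) with these definitions.

Since $\int p_{i,\alpha}=0$ for $\alpha\neq0$, identity (1) still holds, and so does Lemma 1. Lemma 2 holds when "unbiased" means $\int g\,p_{i,\alpha}=h_{i,\alpha}$ for all indices. The argument of Section II-E then gives $I\le U_m$.

For the lower bound, the exponential sums of Step 1 now satisfy

$$
\partial^\alpha f_j(\mu_i)=h_{i,\alpha}\qquad\text{for all }i,j\text{ and }|\alpha|\le m .
$$

Again we may assume that all $V_j=V_{\mu_j,\mathbf 1}(f_j)$ are positive. Use (10) with

$$
\lambda=\max\Big(1,\frac{\log_2N}{m}\Big),\qquad \tau=\tfrac12,\qquad s=16\lambda,\qquad t=4 .
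$$

Step 3 uses only the relation $s=8\lambda/(1-\tau)$, so (13) holds with $A=N^{1/\lambda}\le2^m$.

Split the series for $V_{\mu_i,\mathbf 1/4}(f_J)$ at order $m$. The terms with $1\le|\alpha|\le m$ are the same as those of $f_i$, so they sum to at most $V_i/4$. By (8), the remaining terms sum to at most

$$
2^{-m-1}\,Q_{\mu_i,\mathbf 1/2}\big(f_J-f_J(\mu_J)\big)\le2^{-m-1}e^{2D_J^2}V_J .
$$

Taking expectations and using (13) gives $\mathrm{Var}_i\,\tilde g\le V_i/4+V_i/2\le V_i$.

Thus $\mathrm E_i\tilde g=h_{i,0}$ and $\mathrm E_i\tilde g^2\le\mathbf h^TG_i^{-1}\mathbf h$. The vectors $\mathbf a_c$ vanish at the indices with $\alpha\ne0$, so these two properties suffice to compare (4) with (5). Step 4 and Lemma 1 finish the proof, with total precision $s+t=\kappa_m^2$. ∎
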